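# Truthful Forecasting Competitions from Any Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving the prize to the top scorer in a forecasting competition invites misreporting. Frongillo, Gomez, Thilagar and Waggoner [2021] attained the optimal order of event complexity with an approximately truthful mechanism, and asked whether an exactly truthful one can do so. We prove a stronger statement in their model: *every* selection rule can be made strictly truthful, by a polynomial-time black-box reduction that essentially preserves its accuracy on every instance. Applied to the top-scorer rule with $n$ forecasters and $m$ events, the reduction selects, with probability $1-\delta$, a forecaster whose *total* score is within $O(\log(nm/\delta))$ points of the highest. We show that a gap of order $\log(n/\delta)$ is necessary. It follows that $O(\log(n/\delta)/\epsilon^2)$ events suffice to select an $\epsilon$-optimal forecaster truthfully, and that $O(\log(n/\epsilon\delta)/\epsilon)$ suffice when some forecaster is close to the truth.

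## 1 Introduction

Most forecasting and machine-learning competitions use Simple Max: each contestant is scored on $m$ events, and the highest total wins. This rule is not truthful even when the score is proper. A contestant can gain by exaggerating [Lichtendahl and Winkler 2007], and one who expects to lead can gain by hedging, however large $m$ is [Monroe et al. 2024].

Witkowski et al. [2023] introduced ELF, a strictly truthful alternative built from lotteries. Frongillo et al. [2021] showed that it selects an $\epsilon$-optimal forecaster out of $n$ using $O(n\log n/\epsilon^2)$ events, with a tight dependence on $n$. They reached the nonstrategic order $\log n/\epsilon^2$ with Multiplicative Weights, which is only approximately truthful. Later work extends the approximate guarantee to correlated events [Frongillo et al. 2023] and ELF to online learning [Komiyama et al. 2025]. To our knowledge, ELF still has the best published event complexity of any exactly truthful mechanism.

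These mechanisms all control incentives by blurring the standings. For example, the analysis of Multiplicative Weights allows the winner's beliefs to trail the best by order $\sqrt{m\log n}$ points. Frongillo et al. ask whether exact truthfulness is compatible with optimal event complexity. More broadly, they ask what an organizer loses by not knowing the forecasters' beliefs.

We show that the organizer loses almost nothing, whichever rule she would have liked to use. Given any selection rule $f$, we build a strictly truthful mechanism that, with probability $1-\delta$, either follows $f$ or selects a *clear leader* (Theorem 3). A clear leader is a forecaster whose score cannot be improved by more than $O(\log(nm/\delta))$ points by averaging her forecast with a rival's. This has three consequences (§ 6).

1. **Simple Max can be made exactly truthful by altering only its near-ties.** For all reports and outcomes, the winner is within $O(\log(nm/\delta))$ points of the top total with probability $1-\delta$. Every truthful mechanism needs a gap of order $\min\{m,\log(n/\delta)\}$ (§ 3).
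2. **Truthfulness is essentially free on every instance.** For $\epsilon\ge O(\log(nm/\delta)/m)$, the probability of missing an $\epsilon$-optimal forecaster exceeds that of $f$, run on the true beliefs, by at most $2\delta$. For small $\epsilon$, and up to an arbitrarily small loss of confidence, truthfulness costs no additional events.
3. **Truthful competitions attain fast rates.** One mechanism has the optimal event complexity $O(\log(n/\delta)/\epsilon^2)$, and needs only $O(\log(n/\epsilon\delta)/\epsilon)$ events when the best forecaster has mean squared error $O(\epsilon)$.

The construction has two steps. First, forecasters take turns challenging the current holder of the prize (§ 4). A challenger succeeds by picking the real outcome out of a lineup of decoys simulated from the holders' forecasts. This game stays nearly truthful if the organizer overrules it, in any way she likes, on outcomes that the final holder declared very unlikely. Second, small side bets remove the remaining incentive to misreport (§ 5).

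Several ingredients have precedents. Ranking real data among simulations is the Monte Carlo test of Dwass [1957], and identifying the real sample by a likelihood ratio underlies contrastive learning [van den Oord et al. 2018]. Displacing a leader only on decisive evidence recalls the Ladder of Blum and Hardt [2015]. Tests that a correct forecaster expects to pass are the subject of comparative expert testing [Al-Najjar and Weinstein 2008]. Our side bets are in the spirit of Crémer and McLean [1988], and Nissim et al. [2012] mix an approximately truthful mechanism with a strictly truthful one, as we do. Dughmi et al. [2017] brought Bernoulli factories to mechanism design.

We use the incentive model of Frongillo et al. [2021], in which beliefs are immutable. ELF satisfies a stronger, Bayesian notion that we do not claim (§ 7).

## 2 Model and Preliminaries

There are $n\ge2$ forecasters and $m$ binary events with outcome vector $y\in\{0,1\}^m$. For $p\in[0,1]^m$, the notation $y\sim p$ means that the $y_t$ are independent with means $p_t$. Forecaster $i$ believes $y\sim p_i$ and reports $r_i\in[0,1]^m$. The matrices $P$ and $R$ collect the beliefs and the reports. An unmarked norm is Euclidean.

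### 2.1 Mechanisms and truthfulness

A *mechanism*, or selection rule, maps $(R,y)$ to a distribution $M(R,y)\in\Delta_n$ over winners. Write $M(R;p)=\mathbb E_{y\sim p}M(R,y)$.

**Definition 1.** $M$ is **truthful** if $M(p,R_{-i};p)_i\ge M(r,R_{-i};p)_i$ for all $i$, $R_{-i}$ and $r\ne p$. It is **strictly truthful** if all these inequalities are strict.

### 2.2 Accuracy

The outcomes follow an unknown ground truth, $y\sim\theta$. Forecaster $i$ has accuracy $a_i=1-\frac1m\|p_i-\theta\|^2$, and she is **$\epsilon$-optimal** if $a_i\ge\max_ja_j-\epsilon$.

A strictly truthful mechanism is **$(\epsilon,\delta)$-accurate** if, for all $P$ and $\theta$, its winner on reports $R=P$ is $\epsilon$-optimal with probability at least $1-\delta$. The least $m$ for which this holds is its **event complexity**. For an arbitrary rule that is handed $P$, the same quantity is its *nonstrategic* event complexity.

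### 2.3 The quadratic score and clear leaders

Forecaster $i$'s total score is $F_i=\sum_t\big(1-(y_t-r_{it})^2\big)$, and Simple Max selects a maximizer. With $d=r_j-r_i$,
$$F_j-F_i=2\langle d,y-r_i\rangle-\|d\|^2. \tag{1}$$

**Definition 2.** A mechanism has **slack $(K,\delta)$** if, for every $R$ and $y$, its winner $i$ satisfies $F_i\ge\max_jF_j-K$ with probability at least $1-\delta$.

**Definition 3.** Forecaster $i$ is a **$K$-clear leader** at $(R,y)$ if
$$F_i\ge F_j+\tfrac12\|r_i-r_j\|^2-K\quad\text{for all }j.$$

Equivalently, no midpoint $(r_i+r_j)/2$ outscores $r_i$ by more than $K/2$. Comparisons of this kind are familiar from model aggregation [Audibert 2007]. There may be several clear leaders, or none.

**Lemma 1.** For all $\theta\in[0,1]^m$, $d\in\mathbb R^m$ and $x\in\mathbb R$,
$$\Pr_{y\sim\theta}\big[\,2\langle d,y-\theta\rangle-\tfrac12\|d\|^2\ge x\,\big]\le e^{-x}.$$

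*Proof.* Hoeffding's lemma gives $\mathbb E\,e^{2\langle d,y-\theta\rangle}\le e^{\|d\|^2/2}$. Apply Markov's inequality. ∎

## 3 A Lower Bound on Slack

We first ask how close to Simple Max a truthful mechanism could be. Exaggeration forces a slack of order $\log n$, and hedging forces a slack of order $\log(1/\delta)$.

**Theorem 1.** If a truthful mechanism has slack $(K,\delta)$ with $K\ge 0$ and $0<\delta\le\frac12$, then
$$64K+8\ \ge\ \min\Big\{m,\ \tfrac12\log_2\tfrac n{4\delta}\Big\}.$$

*Proof.* Let $k$ be the least multiple of $8$ exceeding $64K$, so $k\le64K+8$. If $k>m$ we are done. Otherwise, consider beliefs and reports that are constant on the first $k$ events and zero on the rest, and name each by that constant. Let $x=y_1+\dots+y_k$.

Suppose everyone believes and reports $\frac12$. Some forecaster wins with probability at most $1/n$. If she reports $1$ instead, she leads everyone by $k/4>K$ when $x=k$. Truthfulness gives $(1-\delta)2^{-k}\le1/n$, so $2^{-k}\le2/n$.

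Next suppose forecaster 1 believes $\frac12$ and all others report $0$. By (1), report $r$ gives her a lead of $r(2x-kr)$. If she is truthful, she trails by at least $k/8>K$ whenever $x\le k/8$, so she wins with probability at most $\Pr[x>k/8]+\delta$. If she reports $\frac18$, she leads by at least $k/64>K$ whenever $x\ge k/8$, so she wins with probability at least $\Pr[x\ge k/8]-\delta$. Truthfulness gives $2^{-k}\le\Pr[x=k/8]\le2\delta$.

Multiplying the two bounds gives $2^{-2k}\le4\delta/n$. ∎

## 4 A Nearly Truthful Mechanism: Lineup

Fix $\delta\in(0,1)$ and set
$$N=\lceil 8nm/\delta\rceil,\qquad \Lambda=N^5,\qquad s=N^{19},\qquad h=N^{32},\qquad \alpha=N^{-46}.$$
Then $N\ge16$, and
$$\text{each of }\quad n^2/s,\quad \Lambda n/s,\quad s/h,\quad hn\alpha,\quad \alpha\quad\text{ is at most }N^{-13}. \tag{2}$$
Until § 5.3, all beliefs and reports lie in $\mathcal Q=[\frac1N,1-\frac1N]^m$.

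### 4.1 Tests

Call $R$ **spread** if some two reports differ by at least $2N^{-2}$ on each of five events. When $R$ is not spread, all reports nearly coincide.

**Definition 4.** A **test** assigns to each $R\in\mathcal Q^n$ and each $i$ a rejection set $Z_i(R)\subseteq\{0,1\}^m$ such that

1. $\Pr_{y\sim r_i}[y\in Z_i(R)]\le\alpha$, and
2. $Z_i(R)=\emptyset$ if $R$ is not spread.

The rejection sets may otherwise depend on all the reports in any way. Fix a test and an arbitrary mechanism $f$.

### 4.2 The mechanism

To break ties, we attach a number $u\in[0,1]$ to each outcome. Let $\Omega=\{0,1\}^m\times[0,1]$, with the product of counting and Lebesgue measure. A forecast $p\in\mathcal Q$ has the positive probability density
$$L_p(y,u)=\prod_tp_t^{y_t}(1-p_t)^{1-y_t}.$$
Write $L_i=L_{r_i}$, and write $\mu(A)=\int_A\mu$ for a density $\mu$. To *rank by* a function $\kappa$ is to order points by $\kappa$, breaking ties by $u$.

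The mechanism maintains a *holder* $w_j(\omega)$ for each $\omega\in\Omega$. Let $\mu_j(\omega)=L_{w_j(\omega)}(\omega)$ be the likelihood that the holder of $\omega$ assigned to it.

> **Lineup.** Set $w_1\equiv1$. For $j=2,\dots,n$:
>
> 1. Draw $s-1$ independent *decoys* from the distribution proportional to $\mu_{j-1}$.
> 2. Rank by $L_j/\mu_{j-1}$. Let $A_j$ be the set of points that outrank every decoy and have $L_j/\mu_{j-1}>\Lambda$.
> 3. Set $w_j=j$ on $A_j$ and $w_j=w_{j-1}$ elsewhere.
>
> Given the real outcome $y$, draw $u$ uniformly and let $i=w_n(y,u)$. If $y\notin Z_i(R)$, then $i$ wins. Otherwise draw the winner from $f(R,y)$.

Let $B(R,y)$ be the resulting distribution over winners. A rejected forecaster can win only through $f$, so
$$B(R,y)_i\le f(R,y)_i\quad\text{whenever }y\in Z_i(R). \tag{3}$$

A point changes hands only to someone who gave it a higher likelihood. Hence $L_1=\mu_1\le\dots\le\mu_n\le\sum_iL_i$, and each $\mu_j$ has total mass in $[1,n]$.

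Let $V\subseteq\Omega$ be the random set of points on which $f$ is called. On the part of $V$ held by $i$, we have $\mu_n=L_i$ and $y\in Z_i(R)$. So for every realization of the decoys and every $j$,
$$\mu_j(V)\le\mu_n(V)\le n\alpha. \tag{4}$$
This inequality is the reason that $f$ can be arbitrary.

### 4.3 Incentives

**Lemma 2.** Let $\mu$ be a positive density with $\mu(\Omega)\in[1,n]$. Draw $z_1,\dots,z_s$ independently from $\mu/\mu(\Omega)$, and call $z_2,\dots,z_s$ the decoys.

(a) Rank by any measurable $\kappa:\Omega\to\mathbb R\cup\{\infty\}$. Let $\mathrm{Top}(\kappa)$ be the set of points outranking all decoys, and let $z^\kappa$ be the highest of $z_1,\dots,z_s$. Then for bounded measurable $g$,
$$\mathbb E\int_{\mathrm{Top}(\kappa)}g\,\mu=\frac{\mu(\Omega)}s\,\mathbb E\,g(z^\kappa).$$

(b) For $p\in\mathcal Q$, let $H_p=\{L_p>h\mu\}$. The probability that some decoy lies in $H_p$ is at most $s/h$.

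*Proof.* The left side of (a) equals $\mu(\Omega)\,\mathbb E[g(z_1)\mathbf 1\{z_1\text{ is highest}\}]$. The $s$ points are exchangeable and almost surely untied, which gives (a). For (b), use $\mu(H_p)\le1/h$ and a union bound. ∎

Taking $g=1$ in (a) gives
$$\mathbb E\,\mu_{j-1}(A_j)\le n/s. \tag{5}$$

We compare Lineup with an idealized payoff, in which $j$ keeps everything she captures and pays a small fee:
$$T(R,y)_j=\mathbb E\big[\mathbf 1\{(y,u)\in A_j\}-\Lambda\,\mu_{j-1}(A_j)\big].$$
The expectation is over $u$ and the decoys. We set $A_1=\Omega$ and $\mu_0=0$, so $T(R,y)_1=1$. The vector $T(R,y)$ need not be a distribution, but its incentives are exact.

**Lemma 3.** For all $j$, $R$ and $p$, we have $T(R;p)_j\le T(p,R_{-j};p)_j$.

*Proof.* The case $j=1$ is trivial. For $j\ge2$, condition on the decoys of earlier rounds. They determine $\mu=\mu_{j-1}$, and their law does not involve $r_j$. Put $\rho=L_p/\mu$ and $\kappa=L_j/\mu$. By Lemma 2(a), the conditional expected payoff is
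$$\mathbb E\int_{A_j}(\rho-\Lambda)\mu=\frac{\mu(\Omega)}s\,\mathbb E\big[(\rho(z^\kappa)-\Lambda)\mathbf 1\{\kappa(z^\kappa)>\Lambda\}\big].$$
This is at most
$$G(p):=\frac{\mu(\Omega)}s\,\mathbb E\big(\max_k\rho(z_k)-\Lambda\big)^+,$$
with equality when $r_j=p$. ∎

The next lemma says that a truthful forecaster regards $B$ and $T$ as nearly the same, and that no misreport does much better.

**Lemma 4.** For all $j$ and $R$:

(a) If $y\sim r_j$, then
$$\mathbb E\Big[\,\big|\mathbf 1\{(y,u)\in A_j\}-\mathbf 1\{j\text{ wins}\}\big|+\Lambda\mu_{j-1}(A_j)\Big]\le N^{-12}.$$
In particular, $\mathbb E_{y\sim r_j}|T(R,y)_j-B(R,y)_j|\le N^{-12}$.

(b) For all $p$, we have $B(R;p)_j\le T(p,R_{-j};p)_j+N^{-12}$.

*Proof.* For $j\ge2$, the sets $H_p$ are taken with respect to $\mu=\mu_{j-1}$. By (4), for every realization of the decoys,
$$L_p(V\setminus H_p)\le h\,\mu(V)\le hn\alpha. \tag{6}$$

(a) The point $\omega=(y,u)$ has density $L_j$ and is independent of the decoys. The two indicators can differ in only three ways.

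- *A later challenger takes $\omega$ from $j$.* On the points that $l$ takes from $j$, we have $L_j=\mu_{l-1}$. By (5), this case has probability at most $\sum_{l>j}\mathbb E\,\mu_{l-1}(A_l)\le n^2/s$.
- *Forecaster $j$ holds $\omega$ at the end but is rejected.* This has probability at most $\alpha$.
- *We have $\omega\in V\setminus A_j$,* which requires $j\ge2$. If no decoy of round $j$ lies in $H_{r_j}$, then $H_{r_j}\subseteq A_j$, because $h\ge\Lambda$. By Lemma 2(b) and (6), this case has probability at most $s/h+hn\alpha$.

The expected fee is at most $\Lambda n/s$ by (5). By (2), the total is at most $5N^{-13}\le N^{-12}$.

(b) The case $j=1$ is trivial. For $j\ge2$, condition as in Lemma 3. Forecaster $j$ wins only on $A_j\cup V$, and (6) gives
$$L_p(A_j\cup V)\le L_p(A_j\cup H_p)+hn\alpha.$$
Let $\kappa$ equal $\infty$ on $H_p$ and $L_j/\mu$ elsewhere. If no decoy lies in $H_p$, then $A_j\cup H_p\subseteq\mathrm{Top}(\kappa)$. With $\rho=L_p/\mu$, the two parts of Lemma 2 give
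$$\mathbb E\,L_p(A_j\cup H_p)\le\frac{\mu(\Omega)}s\,\mathbb E\,\rho(z^\kappa)+\frac sh\le G(p)+\frac{\Lambda n}s+\frac sh.$$
The average of $G(p)$ over the earlier decoys is $T(p,R_{-j};p)_j$. Now apply (2). ∎

## 5 An Exactly Truthful Mechanism

By Lemma 4, misreporting in Lineup gains at most $2N^{-12}$. Mixing in a strictly truthful lottery is not yet enough. The lottery penalizes a small misreport only to second order, while the gain may be of first order or discontinuous in the report. We therefore cancel the gain to first order before mixing.

### 5.1 Side bets

For $g:\{0,1\}^m\to\mathbb R$, let $g[q]=\mathbb E_{y\sim q}g(y)$. This is a multilinear polynomial in $q$. For $q\in\mathcal Q$, put
$$\chi_t(y)=\frac{y_t-q_t}{q_t(1-q_t)},$$
so that $|\chi_t|\le N$. Then
$$\partial_tg[q]=\mathbb E_{y\sim q}[g\chi_t],\qquad \partial_t\partial_{t'}g[q]=\mathbb E_{y\sim q}[g\chi_t\chi_{t'}]\ \ (t\ne t'),\qquad\partial_t^2g[q]=0. \tag{7}$$
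Say that $g$ is **flat at $q$** if the polynomial $g[\cdot]$ and its gradient vanish at $q$.

Two forecasters who disagree on three events can make a bet that has any prescribed value and gradient at one report and is flat at the other.

**Lemma 5.** Suppose $q,q'\in\mathcal Q$ differ by at least $N^{-2}$ on each of three events. There is an explicit kernel $\Psi(y,y')$ with $|\Psi|\le4N^6$ and the following property. For every $\varphi:\{0,1\}^m\to\mathbb R$, the function
$$b(y)=\mathbb E_{y'\sim q}[\Psi(y,y')\varphi(y')]$$
is flat at $q'$, and $b-\varphi$ is flat at $q$.

*Proof.* Number the three events $1,2,3$. For $t\le3$, let $\ell_t(y)=(y_t-q'_t)/(q_t-q'_t)$. This affine function equals $1$ at $q$ and $0$ at $q'$, and $|\ell_t|\le N^2$. Define
$$g_0=\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3-2\ell_1\ell_2\ell_3,\qquad g_t=(y_t-q_t)\,\ell_{t'}\ell_{t''}\quad(1\le t\le m),$$
where $t',t''$ are two distinct elements of $\{1,2,3\}\setminus\{t\}$.

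These polynomials are multilinear, so their expectations are found by substitution. Every term contains at least two of the factors $\ell_1,\ell_2,\ell_3$, so all of them are flat at $q'$. At $q$, the polynomial $g_0$ has value $1$ and gradient $0$. Each other $g_t$ has value $0$ there, and its gradient is the $t$-th unit vector.

Let $\Psi(y,y')=g_0(y)+\sum_{t\ge1}g_t(y)\chi_t(y')$. By (7),
$$b=\varphi[q]\,g_0+\sum_{t\ge1}\partial_t\varphi[q]\,g_t,$$
which has both flatness properties. Finally, $|\Psi|\le3N^4+2N^6+mN^5\le4N^6$. ∎

**Lemma 6.** There are transfers $C(R,y)\in\mathbb R^n$ with $\sum_iC_i=0$ and $|C_i|\le\frac12N^{-5}$ such that, for all $R$ and $i$, the function $y\mapsto(B+C-T)(R,y)_i$ is flat at $r_i$.

*Proof.* Suppose $R$ is not spread. Then for every $j$,
$$L_j/L_1\le N^4(1+2/N)^m<\Lambda.$$
By induction, $A_j=\emptyset$ for all $j\ge2$. Nobody is rejected either, so $B=T=(1,0,\dots,0)$. Take $C=0$.

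Suppose $R$ is spread, as witnessed by two reports and five events. On each of these events, $r_i$ is at least $N^{-2}$ away from one of the two reports. So each $i$ has a *partner* $i'\ne i$ whose report differs from hers by at least $N^{-2}$ on three events. Choose the partner and the events lexicographically.

Let $b_i$ be given by Lemma 5 with $q=r_i$, $q'=r_{i'}$ and $\varphi=(T-B)(R,\cdot)_i$. By Lemma 4(a), $|b_i|\le4N^{-6}$. Have each partner pay the bet:
$$C_i=b_i-\sum_{j:\,j'=i}b_j.$$
These transfers sum to zero, and $|C_i|\le4nN^{-6}\le\frac12N^{-5}$. The function $b_i-(T-B)_i$ is flat at $r_i$, and so is each $b_j$ with $j'=i$. ∎

### 5.2 Strict truthfulness

The next proof differentiates only in the belief, with the reports held fixed. It needs no continuity of $f$, of the test, or of the choice of partners.

**Lemma 7.** For all $i$, $R$ and $p$,
$$(B+C)(R;p)_i\le(B+C)(p,R_{-i};p)_i+2N^{-3}\|p-r_i\|_1^2.$$

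*Proof.* By flatness at the truthful profile, $(B+C)(p,R_{-i};p)_i=T(p,R_{-i};p)_i$. Call this value $T^*$, and let $x=\|p-r_i\|_1$.

If $x>1/N$, then Lemmas 4(b) and 6 give
$$(B+C)(R;p)_i\le T^*+N^{-12}+\tfrac12N^{-5}\le T^*+N^{-3}x^2.$$

If $x\le1/N$, let $D=(B+C-T)(R,\cdot)_i$. Lemmas 4(a) and 6 give $\mathbb E_{y\sim r_i}|D|\le N^{-5}$. For $q$ on the segment from $r_i$ to $p$,
$$L_q/L_i\le\prod_t(1+N|q_t-r_{it}|)\le e.$$
By (7), every second derivative of $D[\cdot]$ on this segment is at most $eN^{-3}$ in absolute value. Since $D$ is flat at $r_i$, Taylor's theorem gives $|D[p]|\le\frac e2N^{-3}x^2$. By Lemma 3,
$$(B+C)(R;p)_i=T(R;p)_i+D[p]\le T^*+2N^{-3}x^2.\qquad∎$$

**Theorem 2.** For every test and every mechanism $f$, there is a mechanism $M$, strictly truthful on $\mathcal Q$, such that for all $R\in\mathcal Q^n$ and all $y$,
$$\sum_{i:\ y\in Z_i(R)}\big(M(R,y)_i-f(R,y)_i\big)^+\le\delta/2.$$

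*Proof.* Define two lotteries:
$$U_i=\frac1n+\Big(\frac4\delta-2\Big)C_i,\qquad W_i=\frac1n+\frac1{nm}\Big(F_i-\frac1{n-1}\sum_{j\ne i}F_j\Big).$$
The first is a distribution by Lemma 6, since $2N^{-5}/\delta\le1/n$. The second is the lottery of Witkowski et al. [2023] on one random event, and is a distribution because $F_j\in[0,m]$. Let
$$M=\Big(1-\frac\delta2\Big)B+\frac\delta4U+\frac\delta4W.$$
The last two terms have total mass $\delta/2$, so (3) gives the stated inequality.

For incentives, rewrite
$$M_i=\Big(1-\frac\delta2\Big)(B+C)_i+\frac\delta{4n}+\frac\delta4W_i.$$
Suppose $i$ believes $p$ and reports $r\ne p$. By Lemma 7, the first term rises in expectation by at most $2N^{-3}\|p-r\|_1^2$. By (1), the last term falls in expectation by
$$\frac\delta{4nm}\|p-r\|^2\ \ge\ \frac2{Nm}\|p-r\|_1^2\ >\ 2N^{-3}\|p-r\|_1^2.$$
So every misreport is strictly worse than the truth. ∎

### 5.3 The reduction

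We now choose the test and allow all beliefs in $[0,1]^m$.

**Theorem 3.** Let $f$ be any mechanism, $\delta\in(0,1)$, $N=\lceil8nm/\delta\rceil$ and $K=47\ln N$. There is a strictly truthful mechanism $M^f$ such that, for all $R\in[0,1]^{n\times m}$ and all $y$,
$$\sum_{i\text{ not a }K\text{-clear leader at }(R,y)}\big(M^f(R,y)_i-f(R,y)_i\big)^+\le\delta. \tag{8}$$
Its winner can be sampled exactly with an expected $\mathrm{poly}(n,m,1/\delta)$ operations and calls to $f$.

*Proof.* Let $\bar r_t=\frac1N+(1-\frac2N)r_t$. The map $r\mapsto\bar r$ is a bijection from $[0,1]^m$ to $\mathcal Q$. Define $\bar f(\bar R,y)=f(R,y)$, and let $Z_i(\bar R)$ be the set of $y$ for which $i$ is not a $K$-clear leader at $(R,y)$.

We check that this is a test. By (1), $y\in Z_i(\bar R)$ means that for some $j$, with $d=r_j-r_i$,
$$2\langle d,y-r_i\rangle-\tfrac12\|d\|^2>K. \tag{9}$$
Replacing $y-r_i$ by $y-\bar r_i$ changes the left side by at most $2m/N\le1$. Lemma 1 then gives
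$$\Pr_{y\sim\bar r_i}[y\in Z_i(\bar R)]\le ne^{1-K}\le\alpha.$$
If $\bar R$ is not spread, then $\|d\|_1\le(4+2mN^{-2})/(1-2/N)\le6$. The left side of (9) is then at most $12<K$, so $Z_i(\bar R)$ is empty.

Let $M$ be given by Theorem 2 for this test and $\bar f$. Obtain $\bar y$ from $y$ by flipping each bit independently with probability $1/N$, and set $M^f(R,y)=\mathbb E\,M(\bar R,\bar y)$.

If $y\sim p$, then $\bar y\sim\bar p$. Hence $M^f(R;p)=M(\bar R;\bar p)$, and $M^f$ is strictly truthful. Since $\Pr[\bar y\ne y]\le m/N\le\delta/2$, Theorem 2 gives (8). The sampling procedure is in Appendix A. ∎

## 6 Accuracy and Event Complexity

### 6.1 Optimal slack

**Corollary 1.** If $f$ is Simple Max, the strictly truthful mechanism $M^f$ has slack $(47\ln\lceil8nm/\delta\rceil,\ \delta)$.

*Proof.* A forecaster more than $K$ points behind is not a $K$-clear leader, and $f$ never selects her. Apply (8). ∎

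By Theorem 1, this slack has the optimal order for large $n/\delta$ whenever $\log(n/\delta)\le m\le\mathrm{poly}(n/\delta)$. The guarantee holds for each $y$, so it assumes nothing about how the real outcomes arise.

### 6.2 Preserving accuracy on every instance

Up to probability $\delta$, the mechanism departs from $f$ only in favor of clear leaders. These are almost always accurate.

**Theorem 4.** Let $f$ be any mechanism and let $\epsilon\ge48\ln(N)/m$. For all $P$ and $\theta$, with $y\sim\theta$,
$$\Pr[\text{the winner of }M^f(P,y)\text{ is }\epsilon\text{-optimal}]\ \ge\ \Pr[\text{the winner of }f(P,y)\text{ is }\epsilon\text{-optimal}]-2\delta.$$

*Proof.* Let $j$ be a most accurate forecaster, let $i$ be one who is not $\epsilon$-optimal, and put $d=p_i-p_j$. By (1),
$$F_i-F_j=2\langle d,y-\theta\rangle-m(a_j-a_i). \tag{10}$$
If $i$ is a $K$-clear leader, then
$$2\langle d,y-\theta\rangle-\tfrac12\|d\|^2\ge m\epsilon-K\ge\ln N.$$
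By Lemma 1, this has probability at most $1/N$. So except with probability $n/N\le\delta$, every clear leader is $\epsilon$-optimal. For such $y$, inequality (8) shows that $M^f$ puts at most $\delta$ more mass than $f$ on forecasters who are not $\epsilon$-optimal. ∎

### 6.3 Event complexity

Let $\sigma^2=1-\max_ja_j$ be the mean squared error of the best forecaster. The mechanism below is told neither $\sigma$ nor $\epsilon$.

**Corollary 2.** Let $f$ be Simple Max and $\epsilon\in(0,1)$. Then $M^f$ selects an $\epsilon$-optimal forecaster with probability at least $1-3\delta$, provided that
$$m\ \ge\ \max\left\{\frac{\min\{2,\ 8\sigma^2+4\epsilon\}\,\ln(n/\delta)}{\epsilon^2},\ \ \frac{48\ln N}\epsilon\right\}.$$
In particular, a strictly truthful mechanism has event complexity $O(\log(n/\delta)/\epsilon^2)$. If $\sigma^2=O(\epsilon)$, then $O(\log(n/\epsilon\delta)/\epsilon)$ events suffice.

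*Proof.* We apply the standard variance-sensitive analysis to $f$. Take $i,j,d$ as in (10), and let $\Delta=a_j-a_i>\epsilon$. Then $\|d\|^2\le m$, and also
$$\|d\|^2\le2\|p_i-\theta\|^2+2\|p_j-\theta\|^2=m(4\sigma^2+2\Delta).$$
By Hoeffding's inequality, and because $\Delta^2/\min\{2,8\sigma^2+4\Delta\}$ increases in $\Delta$,
$$\Pr[F_i\ge F_j]\le\exp\Big(-\frac{m^2\Delta^2}{2\|d\|^2}\Big)\le\exp\Big(-\frac{m\epsilon^2}{\min\{2,\ 8\sigma^2+4\epsilon\}}\Big)\le\frac\delta n.$$
So $f$ fails with probability at most $\delta$, and Theorem 4 applies. The condition $m\ge48\ln(N)/\epsilon$ holds once $m$ exceeds a constant multiple of $\ln(n/\epsilon\delta)/\epsilon$, which is $O(\log(n/\delta)/\epsilon^2)$. ∎

This answers the exact-truthfulness question of Frongillo et al. Since $f$ is arbitrary, we can also remove the constant factor without knowing the best nonstrategic rule.

Let $m^*_{\rm tr}$ be the least event complexity of a strictly truthful mechanism, and let $m^*_{\rm ns}$ be the least nonstrategic event complexity of any rule. Frongillo et al. [2021, Appendix B] prove that there are $c_0,\delta_0,\epsilon_0>0$ such that $m^*_{\rm ns}(n,\epsilon,\delta_0)\ge c_0\ln(n)/\epsilon^2$ for all $n$ and all $\epsilon<\epsilon_0$.

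**Corollary 3.** For every $\delta'\in(0,1)$ there is $\epsilon_1>0$ such that, for all $n$, all $\delta\le\delta_0$ and all $\epsilon<\epsilon_1$,
$$m^*_{\rm tr}(n,\epsilon,\delta+\delta')\ \le\ m^*_{\rm ns}(n,\epsilon,\delta)\ \le\ m^*_{\rm tr}(n,\epsilon,\delta).$$

*Proof.* The second inequality is immediate. For the first, let $m=m^*_{\rm ns}(n,\epsilon,\delta)$ and apply Theorem 4, with parameter $\delta'/2$, to a rule attaining it. It suffices to check that
$$m\epsilon\ge48\ln(17n/\delta')+48\ln m.$$
The lower bound gives both $m\epsilon\ge c_0\ln(n)/\epsilon$ and $m\epsilon\ge\sqrt{c_0m\ln2}$. It also shows that $m\to\infty$ uniformly in $n$ as $\epsilon\to0$. So for $\epsilon$ below a threshold depending only on $\delta'$, the first bound exceeds $96\ln(17n/\delta')$ and the second exceeds $96\ln m$. ∎

## 7 Discussion

**Immutable beliefs.** The argument uses the fact that a truthful forecaster does not expect a rival to refute her. This can fail if she thinks the rivals' reports carry information about the outcomes. Witkowski et al. [2023] and Komiyama et al. [2025] allow such beliefs, and our theorems do not cover their notion of truthfulness.

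**Correlated beliefs.** Lemmas 2–4 use only that the $L_p$ are positive probability densities and that rejection has probability at most $\alpha$. So if forecasters hold and report arbitrary full-support joint distributions, misreporting in Lineup still gains at most $2N^{-12}$. Independence enters in § 5, where we pass to exact truthfulness.

**Other scoring rules.** Theorem 2 accepts any test. For example, on $\mathcal Q$ one can reject $i$ when $L_j>N^{47}L_i$ for some $j$. This is a test by Markov's inequality and the first display in the proof of Lemma 6. Taking $f$ to maximize likelihood gives a strictly truthful mechanism whose winner has total *logarithmic* score within $47\ln N$ of the highest, with probability at least $1-\delta$.

**The remaining logarithm.** Theorem 1 and Corollary 1 differ by an additive term of order $\log m$. We do not know whether the slack can stay bounded as $m\to\infty$ with $n$ and $\delta$ fixed.

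**Practicality.** We have not optimized the exponents, and the sampling time is a polynomial of high degree. The strict preference for the truth that we prove is only inverse-polynomial in size. A version with small constants would be needed for real competitions.

## References

- N. Al-Najjar and J. Weinstein. 2008. Comparative testing of experts. *Econometrica* 76.
- J.-Y. Audibert. 2007. Progressive mixture rules are deviation suboptimal. *NIPS*.
- A. Blum and M. Hardt. 2015. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- J. Crémer and R. McLean. 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. 2017. Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- M. Dwass. 1957. Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics* 28.
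- R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. 2021. Efficient competitions and online learning with strategic forecasters. *EC*. arXiv:2102.08358.
- R. Frongillo, M. Lladser, A. Thilagar and B. Waggoner. 2023. Forecasting competitions with correlated events. arXiv:2303.13793.
- M. Huber. 2016. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25. arXiv:1308.1562.
- J. Komiyama, N. Mehta and A. Mortazavi. 2025. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483.
- K. Lichtendahl and R. Winkler. 2007. Probability elicitation, scoring rules, and competition among forecasters. *Management Science* 53.
- M. Monroe, A. Thilagar, M. Hsu and R. Frongillo. 2024. Hedging and approximate truthfulness in traditional forecasting competitions. arXiv:2409.19477.
- K. Nissim, R. Smorodinsky and M. Tennenholtz. 2012. Approximately optimal mechanism design via differential privacy. *ITCS*.
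- A. van den Oord, Y. Li and O. Vinyals. 2018. Representation learning with contrastive predictive coding. arXiv:1807.03748.
- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock and A. Krause. 2023. Incentive-compatible forecasting competitions. *Management Science* 69. arXiv:2101.01816.

## A Exact Sampling in Polynomial Time

We count an arithmetic operation, a comparison, a uniform draw from $[0,1]$, and a sample from $f$ as one step each. The lottery $W$ and the test in Theorem 3 are explicit. It remains to sample from $B$ and $U$.

**Sampling from $B$.** For each round, store the ratio and tie-breaker of the highest decoy. These determine $w_j(\omega)$ and $\mu_j(\omega)$ at any given $\omega$ in polynomial time.

To draw a decoy in round $j$, choose $i$ uniformly from $\{1,\dots,n\}$, draw $\omega\sim L_i$, and accept if $w_{j-1}(\omega)=i$. The accepted point has density proportional to $\mu_{j-1}$. The acceptance probability is $\mu_{j-1}(\Omega)/n\ge1/n$. So Lineup runs in expected time $\mathrm{poly}(N)$.

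**Sampling from $U$.** If $R$ is not spread, $U$ is uniform. Otherwise it involves expectations over $2^m$ outcomes, and approximating them would lose exact truthfulness. We use the following result instead.

**Theorem 5** (Huber [2016, Theorem 1], with his $\epsilon=\frac12$)**.** Let $c>1$ be known. Given independent flips of a coin with unknown bias $x\le1/(2c)$, one can generate a flip with bias exactly $cx$ using at most $19c$ flips in expectation.

Huber's algorithm is explicit and has polynomial overhead.

Fix the real outcome $y$. For a forecaster $i$, draw $y'\sim r_i$ and run a fresh copy of Lineup on $(R,y')$. Also draw independent points $\omega_l\sim L_l$ for $l<i$. With $\Psi_i$ the kernel defining $b_i$, let
$$X_i=\Psi_i(y,y')\Big(\mathbf 1\{(y',u)\in A_i\}-\mathbf 1\{i\text{ wins}\}-\Lambda\sum_{l<i}\mathbf 1\{\omega_l\in A_i,\ w_{i-1}(\omega_l)=l\}\Big).$$
Given the decoys, the sum has mean $\mu_{i-1}(A_i)$. Hence $\mathbb E X_i=b_i(y)$. Moreover $|X_i|\le4N^{12}$, and Lemma 4(a) gives $\mathbb E|X_i|\le4N^{-6}$.

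Using positive and negative parts, define the flow from $i$ to $j$ by
$$Y_{ij}=X_j^+\,\mathbf 1\{j'=i\}+X_i^-\,\mathbf 1\{i'=j\}\ \in[0,8N^{12}].$$
Then $C_i=\sum_j(\mathbb EY_{ji}-\mathbb EY_{ij})$. Put
$$\beta_{ij}=n^2\Big(\frac4\delta-2\Big)\mathbb EY_{ij}\ \le\ \frac{32n^2}{\delta N^6}\ \le\ \frac12.$$
One sample of $Y_{ij}$ yields a coin of bias $\mathbb EY_{ij}/(8N^{12})$. Theorem 5, with $c=8N^{12}n^2(4/\delta-2)$, turns such coins into a coin of bias $\beta_{ij}$.

Choose $(i,j)$ uniformly from $\{1,\dots,n\}^2$. Output $j$ with probability $\beta_{ij}$, and output $i$ otherwise. A given forecaster $i$ is then output with probability
$$\frac1n+\frac1{n^2}\sum_j(\beta_{ji}-\beta_{ij})=\frac1n+\Big(\frac4\delta-2\Big)C_i=U_i.$$
The expected number of steps is $\mathrm{poly}(N)$, which completes the proof of Theorem 3. ∎
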